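# Transmission eigenvalues of a chaotic quantum dot in a magnetic field: asymptotic exactness of the Brownian motion ensemble for many channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two random matrix models of a chaotic dot with two ideal $N$-channel leads, at a single value of the magnetic flux. One is the Pandey–Mehta Hamiltonian with infinitely many levels. The other is the Brownian motion ensemble for the $S$-matrix solved by Frahm and Pichard. We prove that, after a logarithmic rescaling of the Brownian time, their transmission eigenvalues agree as $N\to\infty$ in two senses. If the flux is at least a fixed fraction of the width of the weak localization peak, the joint distributions are within $O(1/N)$ in total variation. Uniformly over all fluxes, the correlation functions of any fixed order agree up to a power of $1/N$ when smeared with band-limited functions on the scale of one spacing, including at both edges. The results extend to every ensemble that is invariant under $S\to USU^T$ and satisfies two moment conditions on $S-S^T$.

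## I. INTRODUCTION

A chaotic cavity with two ideal leads of $N$ channels has a unitary scattering matrix $S$ of dimension $M=2N$. Its conductance and current noise are functions of the transmission eigenvalues $T_i=\sin^2\varphi_i$, $0\le\varphi_i\le\pi/2$. We also write $x_i=1-2T_i=\cos2\varphi_i$. Without a magnetic field, and with fully broken time reversal symmetry, their joint distribution follows from the circular ensembles COE and CUE [3]. Between these limits the standard microscopic model is the Pandey–Mehta Hamiltonian [4],
$$H=H_{\rm GOE}+i\lambda A,\qquad S=1-2\pi i\,W^T(-H+i\pi WW^T)^{-1}W. \tag{1.1}$$
Here $H$ has dimension $\mathcal N$, the off-diagonal elements of $H_{\rm GOE}$ have variance $\mathcal N/\pi^2$, and $A$ is real antisymmetric with standard Gaussian elements. The coupling $W$ is real with $W^TW=\mathcal N/\pi^2$, and $\lambda$ is proportional to the flux [1]. We write $\langle\cdots\rangle_\lambda$ for averages in the limit $\mathcal N\to\infty$ at fixed $M$ and $\lambda$. The existence of this limit is proved in Section III C.

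Supersymmetric and diagrammatic calculations have given the mean conductance [5], its covariance at large $M$ [6], the first correction to the density of the $T_i$ in the related stub model [7], and distributions of single matrix elements [8]. They do not give the joint distribution of the $T_i$ or their correlations on the scale of the spacing.

Frahm and Pichard [1], and independently Rau [9], replaced (1.1) by Dyson's Brownian motion,
$$dS=S\,(i\,dB-2M\,dt),\qquad \langle dB_{ab}\,dB_{cd}\rangle=4\delta_{ad}\delta_{bc}\,dt, \tag{1.2}$$
with $B$ Hermitian and $S(0)$ drawn from the COE. We denote its averages by $\langle\cdots\rangle_t$. Ref. [1] expresses all correlation functions of the $T_i$ as quaternion determinants, and Ref. [10] extends this to unequal leads.

The link with (1.1) remained uncertain. The derivation in [1] treats the time delay matrix as a scalar, whereas its eigenvalues are now known to spread over a range comparable to their mean [11]. That derivation also gives $t\propto\lambda^2$, and hence a Gaussian weak localization peak instead of a Lorentzian. Frahm and Pichard noticed that a logarithmic time repairs the mean and, at large $M$, the variance of the conductance. Up to an immaterial factor $(M-1)/M$ in front of $\lambda^2$, their choice is
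$$e^{-4Mt}=q,\qquad q=\frac{1}{1+8\pi^2\lambda^2/M}. \tag{1.3}$$
They left it as an assumption that the transmission eigenvalues of (1.1) follow the Brownian motion ensemble in this time. We prove it asymptotically.

Call a real polynomial $h(x)$ *local*, with constant $C_h$, if
$$\deg h\le C_hN,\qquad \max_{[-1,1]}|h|+\int_{-1}^1|h'|\,dx\le C_h,\qquad \int_0^{\pi/2}|h(\cos2\varphi)|\,d\varphi\le \frac{C_h}{N}. \tag{1.4}$$
An example is the even, $\pi$-periodic function $\sum_{n\in\mathbb Z,\pm}\omega(N(\pm\varphi-\varphi_0+n\pi))$. Here $\omega$ is a Schwartz function with compactly supported Fourier transform, and $\varphi_0\in[0,\pi/2]$ is arbitrary.

**Theorem 1.** *Let $t$ and $\lambda$ be related by (1.3).*

*(a) If $\lambda^2\ge\delta M$ with $\delta>0$, the joint distributions of the $T_i$ in (1.1) and (1.2) are within $C_\delta/N$ in total variation.*

*(b) For every $k$ and $C_h$ there are $C,c>0$ such that, for all $\lambda\ge0$, all $N$ and all local $h$, the statistic $X=\sum_ih(x_i)$ satisfies*
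$$\big|\langle X^k\rangle_\lambda-\langle X^k\rangle_t\big|\le CN^{-c}. \tag{1.5}$$

Sums and products of local polynomials are local. By polarization and inclusion–exclusion, (1.5) therefore also holds for the $k$-point correlation functions integrated against $h_1(x_1)\cdots h_k(x_k)$. In this sense the quaternion determinants of [1] solve the Hamiltonian model. This includes the edges at small flux, where the perturbation theory of [7] breaks down. Universality of the crossover for energy levels is treated in [12].

Section II shows that for a large class of ensembles a single number determines the statistics of the $T_i$. Section III places both models in this class and computes that number. Section IV discusses the range of validity. Three technical results are proved in the Appendices.

Several of the tools have a history. Closing channels and the Lorentzian ensemble come from [13]. Comparing distributions through characters follows [14], and the factorization of characters at large rank is known from [15]. Related character bounds appear in [16]; the one needed here is proved below. Our use of polynomial inequalities is inspired by [17].

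A star denotes complex conjugation. The norms $\|\cdot\|$, $\|\cdot\|_{\rm HS}$, $\|\cdot\|_{\rm tr}$ are the operator, Hilbert–Schmidt and trace norms, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Constants $C,c>0$ may change from line to line, and $N$ may be assumed large. "With overwhelming probability" means with probability $1-O(N^{-r})$ for every $r$.

## II. ISOTROPIC ENSEMBLES AND THE BROWNIAN MOTION ENSEMBLE

We call a random unitary $S$ *isotropic* if $USU^T$ has the same law as $S$ for every unitary $U$. The breaking of time reversal symmetry is measured by
$$\Omega=S-S^T,\qquad D=\tfrac12{\rm tr}\,\Omega^\dagger\Omega={\rm tr}(1-SS^*),\qquad \tilde D=\tfrac12{\rm tr}(\Omega^\dagger\Omega)^2. \tag{2.1}$$

**Theorem 2.** *Let $S\in U(2N)$ be isotropic and $0<q\le1$. Define $t$ by $e^{-4Mt}=q$, and put $\bar D=M(1-q)$ and $\sigma=[(1+\bar D)/M]^{1/2}$.*

*(a) If $q\le1-\delta$ with $\delta>0$, the law of the $T_i$ is within $C_\delta(1+\langle|D-\bar D|\rangle)/N$ in total variation of their law in (1.2) at time $t$.*

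*(b) Suppose that for every $p$*
$$\|D-\bar D\|_p\le C_p\,\sigma,\qquad \|\tilde D\|_p\le C_p\,(\sigma+\bar D^2/M). \tag{2.2}$$
*Then (1.5) holds for $S$, with constants depending only on $k$, $C_h$ and the $C_p$.*

Section III shows, independently of Theorem 2, that (1.1) and (1.2) are isotropic and satisfy (2.2) with absolute constants $C_p$. Theorem 1 then follows. In the present section we use this fact for (1.2).

### A. Joint probability distribution and orthogonal characters

By Wigner's normal form [18], every $S\in U(2N)$ equals $URU^T$, where $R$ is a direct sum of plane rotations by angles $\theta_j/2$, $0\le\theta_j\le\pi$. With $u_j=\sin^2(\theta_j/2)$ we have
$$D=4\sum_ju_j,\qquad \tilde D=16\sum_ju_j^2 .$$
An isotropic law is a mixture of the laws $\langle\cdots\rangle_u$ in which $u$ is fixed and $U$ is Haar distributed.

For a partition $\mu$ with at most $N$ parts, put $n_i=\mu_i+N-i$. With the orthonormal Legendre polynomials $\hat P_n$, define
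$$J_\mu(x)=\pm\det[\hat P_{n_i}(x_j)]\big/\det[\hat P_{N-i}(x_j)].$$
These functions form an orthonormal basis for the CUE law of the $x_i$. Those with $|\mu|\le m$ span the symmetric polynomials of degree at most $m$.

Let $\rho$ be the representation of $U(2N)$ with highest weight $(\mu_1,\dots,\mu_N,-\mu_N,\dots,-\mu_1)$. It is self-dual, so there is a unitary involution $\tau$ with $\tau\rho(U)\tau=\rho(U^*)$. We use two classical results.

1. Up to a phase, there is exactly one unit vector $v$ fixed by $U(N)\times U(N)$, and $J_\mu=\pm(\dim\rho)^{1/2}\,v^\dagger\rho(S)v$ [19].
2. Let $Q\in SO(2N+1)$ have eigenvalues $-e^{\pm i\theta_j}$ and $1$. Let $\chi_\mu$ be the character of $SO(2N+1)$ with highest weight $\mu$. Then ${\rm tr}(\rho(R)\tau)=\pm\chi_\mu(Q)$, with a sign independent of $R$.

The second is Jantzen's twining character formula [20]. It is usually stated for $R={\rm diag}(z_1,\dots,z_{2N})\,\mathbb J$, with $\mathbb J$ the alternating antidiagonal matrix, where it gives $\chi_\mu$ at the eigenvalues $(z_j/z_{2N+1-j})^{\pm1}$ and $1$. These ratios are the eigenvalues of $-RR^*$, and the trace is invariant under $R\to URU^T$.

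Since $\rho(U^T)=\tau\rho(U)^{-1}\tau$, Schur's lemma gives
$$\langle\rho(URU^T)\rangle_u=\frac{{\rm tr}(\rho(R)\tau)}{\dim\rho}\,\tau .$$
Also $\tau v=\pm v$, by uniqueness of $v$. After fixing the sign of each $J_\mu$, we obtain
$$a_\mu(u):=\langle J_\mu\rangle_u=(-1)^{|\mu|}\kappa_\mu^{1/2}\,c_\mu(u),\qquad c_\mu=\frac{\chi_\mu(Q)}{\chi_\mu(1)}. \tag{2.3}$$
By Weyl's dimension formula,
$$\kappa_\mu=\frac{\chi_\mu(1)^2}{\dim\rho}=\prod_i\Big(1+\frac{\mu_i}{N-i+1/2}\Big).$$
Put $\Lambda_\mu=\sum_i\ln(1+\mu_i/N)$. Then
$$0\le\ln\kappa_\mu\le 2|\mu|/N\quad\text{if }|\mu|\le N/2,\qquad \ln\kappa_\mu\le C\Lambda_\mu\ln N\quad\text{always}. \tag{2.4}$$
For the last bound, concavity bounds the $i$-th logarithm by $\frac{N}{N-i+1/2}\ln(1+\mu_i/N)$. One factor increases with $i$ and the other decreases, so Chebyshev's sum inequality applies.

We also need an integral formula for $c_\mu$. Let $o_1,\dots,o_{2N+1}$ be the columns of a Haar matrix in $SO(2N+1)$. Put $e_j=(o_{2j-1}+io_{2j})/\sqrt2$, and let $P$ project onto the span of $e_1,\dots,e_N$. The vector $\bigotimes_l(e_1\wedge\dots\wedge e_l)^{\otimes(\mu_l-\mu_{l+1})}$ is a randomly rotated highest weight vector. Schur's lemma therefore gives
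$$c_\mu=\Big\langle\prod_{l=1}^N\det\big[e_i^\dagger Qe_j\big]_{i,j\le l}^{\ \mu_l-\mu_{l+1}}\Big\rangle . \tag{2.5}$$
By Hadamard's inequality, for every $l\le N$,
$$|c_\mu|\le\Big\langle\prod_j\|PQe_j\|^{\mu_j}\Big\rangle\le\big\langle e^{-\mu_lY_l/2}\big\rangle,\qquad Y_l=\sum_{j\le l}\|(1-P)Qe_j\|^2. \tag{2.6}$$
Eq. (2.5) and the first inequality in (2.6) hold for complex angles as well.

Finally, we use concentration of Haar measure [21]. A function on $SO(n)$ or $U(n)$ that is 1-Lipschitz in the Hilbert–Schmidt metric deviates from its mean by more than $s$ with probability at most $2e^{-cns^2}$.

### B. Comparison in total variation

Put $f_q=\sum_\mu q^{|\mu|}J_\mu$. Fix $u$, let $q_u=1-D/M$, and suppose $|q_u|\le1-\delta/2$. We show that
$$\sum_\mu\big|a_\mu(u)-q_u^{|\mu|}\big|^2\le C/N^2. \tag{2.7}$$
Constants in this subsection depend on $\delta$. The normalized trace $b={\rm tr}\,Q/(2N+1)$ equals $-q_u+O(1/N)$, so $|b|\le1-\delta/3$.

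*Small partitions.* Let $m=|\mu|\le m_0=(\ln N)^3$. The integrand of (2.5) is a homogeneous polynomial of degree $m$ in the matrix $[e_i^\dagger Qe_j]_{i,j\le m}=b+Z$. At any complex matrix it is bounded by the $m$-th power of the operator norm.

We have $\langle Z\rangle=0$. Concentration gives $\langle\|Z\|^2\rangle\le Cm^2/N$ and ${\rm Prob}(\|Z\|>\delta/12)\le e^{-\sqrt N}$. Expand the polynomial to first order about $b$. By Cauchy's estimate, the remainder is at most $C(1-\delta/6)^m\|Z\|^2$ when $\|Z\|\le\delta/12$, and at most $C$ otherwise. With (2.4),
$$\big|a_\mu-q_u^m\big|\le Cm^2(1-\delta/6)^m/N+Ce^{-\sqrt N}.$$
There are at most $e^{C\sqrt m}$ partitions of $m$, so these terms contribute $O(N^{-2})$ to (2.7).

*Large partitions.* Appendix A proves that, for all $l\le N$ and $\epsilon>0$,
$${\rm Prob}(Y_l\le\epsilon l)\le(C\epsilon)^{cNl}. \tag{2.8}$$
Take $\epsilon=C^{-1}(1+\mu_l/N)^{-1/2}$ and use $s/\sqrt{1+s}\ge\ln(1+s)$. Then (2.6) gives $|c_\mu|\le2(1+\mu_l/N)^{-cNl}$ for every $l$. Moreover,
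$$\Lambda_\mu\le(1+\ln N)\max_l\ l\ln(1+\mu_l/N).$$
Together with (2.4), this yields
$$|a_\mu|\le2e^{-\nu\Lambda_\mu},\qquad \nu=cN/\ln N .$$
The generating function of partitions gives
$$\sum_\mu e^{-\nu\Lambda_\mu}\le\prod_{n\ge1}\frac1{1-(1+n/N)^{-\nu}}\le\exp\sum_{j\ge1}\frac{N}{j(\nu j-1)}\le N^C .$$
Since $\Lambda_\mu\ge\ln(1+|\mu|/N)$, we get $\sum_{|\mu|>m_0}a_\mu^2\le N^Ce^{-c(\ln N)^2}$. The corresponding tail of $\sum q_u^{2|\mu|}$ is also negligible. This proves (2.7).

Polynomials determine measures on a compact set. Hence the law of the $x_i$ at fixed $u$ has the density $\sum a_\mu J_\mu$ relative to the CUE law. This density is within $C/N$ of $f_{q_u}$ in $L^2$, and so in $L^1$. By orthonormality, $f_{q_u}$ is within $C|q_u-q|$ of $f_q$.

Now average over $u$. The event $|q_u|>1-\delta/2$ has probability at most $C\langle|D-\bar D|\rangle/N$. Thus the law of the $x_i$ is within $C(1+\langle|D-\bar D|\rangle)/N$ of the measure with density $f_q$. The same applies to (1.2), where $\langle|D-\bar D|\rangle\le C$. This proves Theorem 2(a).

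### C. Correlation functions at arbitrary flux

The norm of $f_q$ grows rapidly as $q\to1$, so small fluxes require a different argument. It rests on the symmetry of the averages in $u_1,\dots,u_N$. Constants now depend on $k$ and $C_h$. We first collect four estimates.

**1. Expansion of $X^k$.** Write $X^k=\sum_\mu F_\mu J_\mu$. Only $|\mu|\le kC_hN$ occurs. Let $r$ be the number of indices with $n_i\ge N$, which is the length of the diagonal of $\mu$. By Andréief's identity,
$$\langle e^{zX}J_\mu\rangle_{\rm CUE}=\pm\det\Big[\delta_{n_i,N-j}+\int\hat P_{n_i}\hat P_{N-j}\,(e^{zh}-1)\,dx\Big].$$
The Legendre bound $(1-x^2)^{1/2}\hat P_n^2\le C$ and (1.4) show that each integral is at most $C|z|/N$ for $|z|\le1$. There are $r$ rows without a unit entry, so $F_\mu=0$ for $r>k$.

For $r\le k$, expand in the $N-r$ unit entries and apply Hadamard's inequality. The determinant is at most
$$\sum_j\binom Nj(r+j)^{(r+j)/2}(C/N)^{r+j}\le CN^{-r}.$$
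Cauchy's estimate gives $|F_\mu|\le CN^{-r}$. At most $m^{2r}$ partitions have diagonal length $r$ and size at most $m$. Therefore
$$\sum_{0<|\mu|\le m}|F_\mu|\le C\sum_{r=1}^k(m^2/N)^r,\qquad \sum_\mu|F_\mu|\,\kappa_\mu^{1/2}\le N^C. \tag{2.9}$$

**2. Damping.** Let $\Delta=\min(D,2M-D)\ge N^{1/3}$ and $r\le k$. Then
$$|c_\mu|\le e^{-c\Delta|\mu|/N}+2e^{-c\Delta}. \tag{2.10}$$
To see this, note that replacing $e_j$ by $e_j^*$ for all $j\ge2$ preserves the law of the frame. Consequently
$$\langle Y_1\rangle\ge\tfrac12\big(1-\langle|e_1^\dagger Qe_1|^2\rangle\big)\ge\tfrac12(1-b^2-C/N)\ge c\Delta/N,$$
where we used ${\rm tr}\,Q=D+1-M$. The function $Y_l^{1/2}$ has a bounded Lipschitz constant, and $\langle Y_l\rangle=l\langle Y_1\rangle$. Hence $Y_l\ge cl\Delta/N$ except with probability $2e^{-c\Delta}$. Taking $l=1$, or $l$ equal to the number of parts, we can arrange $l\mu_l\ge|\mu|/2k$. Now (2.6) gives (2.10).

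**3. Continuation in two angles.** Let $|\mu|\le m$, and define $y>0$ by $e^{2y}=1+N/2m$. Suppose two angles are complex with $|{\rm Im}\,\theta|\le y$, and the others are real. Then
$$|c_\mu|\le2. \tag{2.11}$$
Indeed, let $\Pi$ project onto the two corresponding planes. Then $\|Qe_j\|^2\le1+(N/2m)\|\Pi e_j\|^2$. By (2.6) and Jensen's inequality, $|c_\mu|\le\langle\exp(N\|\Pi o_1\|^2/4)\rangle$. The moments of $(2N+1)\|\Pi o_1\|^2$ are bounded by those of a $\chi^2$ variable with four degrees of freedom. The average is therefore at most $(3/4)^{-2}$.

The function $c_\mu$ is a symmetric polynomial in $u$. For $m\le N/2$, the strip $|{\rm Im}\,\theta|\le y$ covers all $u$ within distance $c\sqrt{N/m}$ of $[0,1]$. The first and second derivatives of $c_\mu$ on $[0,1]^N$ are thus at most $C\sqrt{m/N}$.

**4. Symmetry.** Join $u$ to $u'$ by three segments, each traversed in unit time:
$$u\to(\bar u,\dots,\bar u)\to(\bar u',\dots,\bar u')\to u',$$
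where $\bar u$ and $\bar u'$ are the arithmetic means. Let $\Phi$ be a symmetric polynomial and $v$ a point of this path. Suppose that, for every pair $i\ne j$, the first and second derivatives of $\Phi$ in these two variables are bounded by $\beta(v)$ on $[0,1]^2$, the other variables being those of $v$. Then, at $v$,
$$|d\Phi/ds|\le C\beta(v)\,\mathcal L,\qquad \mathcal L=\sum_ju_j^2+\sum_ju_j'^2+\Big|\sum_j(u_j-u_j')\Big|. \tag{2.12}$$
On the middle segment this is immediate. On the first,
$$\frac{d\Phi}{ds}=-\frac1{2N}\sum_{i,j}(u_i-u_j)(\partial_i-\partial_j)\Phi .$$
By symmetry, $(\partial_i-\partial_j)\Phi$ vanishes when $v_i=v_j$. It is therefore at most $C\beta(v)|u_i-u_j|$, which gives (2.12). The last segment is treated in the same way.

**Proof of Theorem 2(b).** Draw $u$ from the given ensemble and $u'$ independently from (1.2). Both satisfy (2.2). Since $|X|\le C_hN$, we may restrict to events of overwhelming probability. Put $\eta=1/(100k)$ and distinguish three ranges.

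*(i) $\bar D\ge N^{1/2+2\eta}$.* Take $m=N^{1/2-\eta}$. With overwhelming probability $\Delta\ge\bar D/2$, and the terms with $|\mu|>m$ are negligible by (2.9) and (2.10). For $|\mu|\le m$ we have $|a_\mu|\le C$. Both averages therefore equal $F_\emptyset+O(N^{-2\eta})$.

*(ii) $N^{1/2-\eta}\le\bar D\le N^{1/2+2\eta}$.* Take $m=N^{1/2+2\eta}$. The terms with $|\mu|>m$ are again negligible, and $\mathcal L\le N^{5\eta}$ with overwhelming probability. Apply (2.12) to each remaining $c_\mu$. By (2.9), the averages differ by at most
$$C(m^2/N)^k\sqrt{m/N}\,N^{5\eta}=CN^{-1/4+(4k+6)\eta}\le CN^{-1/10}.$$

*(iii) $\bar D\le N^{1/2-\eta}$.* Now $\mathcal L\le N^{-\eta}$ with overwhelming probability. Put $\Psi(v)=1+\langle X^{2k}\rangle_v$, and let $\Phi(v)$ be either $\Psi(v)$ or $\langle X^k\rangle_v$.

Changing two real angles at fixed $U$ changes $S$ by a matrix of rank at most four. The counting function of the $T_i$ then changes by at most four, and $X$ by at most $4C_h$. Thus $|\Phi|\le C\Psi(v)$ on the whole square of these two variables.

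Expand $\Phi$ on this square in products of Chebyshev polynomials of degrees $n,n'$. Each coefficient is at most $C\Psi(v)$. By (2.9) and (2.11), with $m=2kC_hN$, it is also at most $N^Ce^{-c(n+n')}$. The $j$-th derivative of the $n$-th Chebyshev polynomial is bounded by $n^{2j}$. We use the first bound on the coefficients for $n+n'\le C\ln N$ and the second beyond. This shows that (2.12) holds with
$$\beta(v)=C(\ln N)^6\,\Psi(v).$$
Gronwall's inequality for $\Phi=\Psi$ gives $\Psi(v)\le2\Psi(u')$ along the path. Hence
$$\big|\langle X^k\rangle_u-\langle X^k\rangle_{u'}\big|\le C(\ln N)^6N^{-\eta}\,\Psi(u').$$
Appendix B shows that $\langle X^{2k}\rangle_t\le C_\epsilon N^\epsilon$ for every $\epsilon>0$, uniformly in $t$. Averaging over $u$ and $u'$ completes the proof.

### D. Product form of the joint distribution

At fixed $q$ the common distribution has a closed form. Put $p_k=\sum_i\cos2k\varphi_i$. Let $\epsilon_k=1$ for odd $k$ and $\epsilon_k=0$ for even $k$, and define
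$$\mathcal G_q=\prod_{k\ge1}(1+q^{2k})^{-1/2}\exp\Big\{\frac2k\Big[p_k^2-\frac{(p_k-\epsilon_kq^k/2)^2}{1+q^{2k}}\Big]\Big\}.$$

**Corollary 3.** *Fix $0<q<1$ and let $N\to\infty$ in the model (1.1), with $\lambda$ given by (1.3). The Radon–Nikodym derivative of the law of the $T_i$ with respect to the CUE law differs from $\mathcal G_q$ by a quantity that tends to zero in CUE probability.*

*Proof.* For the COE ($\beta=1$) and the CUE ($\beta=2$), the density is proportional to $\prod_{i<j}|T_i-T_j|^\beta\prod_iT_i^{\beta/2-1}$. Integrate by parts along the vector field $\sum_i\sin(2k\varphi_i)\,\partial_{\varphi_i}$. For a polynomial $F(p_1,p_2,\dots)$ this gives
$$\Big\langle\Big[\beta N(p_k-m_k)+\beta\sum_{l=1}^{k-1}p_lp_{k-l}+\sum_{l=1}^kO(k)\,p_l\Big]F\Big\rangle=\sum_l\frac l2\big\langle(p_{|k-l|}-p_{k+l})\,\partial_lF\big\rangle ,$$
with $p_0=N$ and $m_k=(1/\beta-1/2)\epsilon_k$.

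We have $p_k=\frac12{\rm tr}(\Sigma S\Sigma S^\dagger)^k$ with $\Sigma={\rm diag}(1_N,-1_N)$, so concentration gives $\|p_k-\langle p_k\rangle\|_r\le C_rk$. Taking $F=1$, induction bounds $\langle p_k\rangle$ by a constant for $k\le N^{1/4}$. For larger $k$ we have $|p_k|\le N\le k^4$. The identity now shows that the $p_k$ converge in moments to independent Gaussians with means $m_k$ and variances $k/2\beta$. The same bounds show that the series for $\ln\mathcal G_q$ converges in probability, uniformly in $N$.

For $N\ge m$, the symmetric polynomials of degree at most $m$ form a fixed space of polynomials in the $p_k$. On this space the CUE scalar product converges to the Gaussian one. The operator $J_\mu\mapsto q^{|\mu|}J_\mu$ therefore converges to the Mehler operator with correlation $q^k$ in the $k$-th variable. By (2.3) and (2.5), $\langle J_\mu\rangle_{\rm COE}\to1$ for fixed $\mu$. So the moments of $f_q$ converge to those obtained by applying this Mehler operator to the COE limit. They are Gaussian, with means $\epsilon_kq^k/2$ and variances $k(1+q^{2k})/4$.

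The density of this Gaussian law relative to the CUE limit is $\mathcal G_q$, which is square integrable. Thus the projections of $f_q$ onto bounded degree converge to those of $\mathcal G_q$. The remainders are uniformly small in $L^2$, so $f_q-\mathcal G_q\to0$ in probability. Section II B finishes the proof. ∎

Let ${\rm Sn}(z)={\rm sn}(2\mathbf Kz/\pi)$ be the Jacobi elliptic function with nome $q^2$. Its product formula gives
$$\ln\frac{{\rm Sn}\,z}{\sin z}={\rm const}+2\sum_k\frac{q^{2k}\cos2kz}{k(1+q^{2k})}.$$
The CUE density times $\mathcal G_q$ is therefore proportional to
$$\prod_{i<j}\big|(T_i-T_j)\,{\rm Sn}(\varphi_i-\varphi_j)\,{\rm Sn}(\varphi_i+\varphi_j)\big|\ \prod_i\Big(\frac{{\rm Sn}\,2\varphi_i}{\sin2\varphi_i}\Big)^{1/2}\exp\sum_{k\ \rm odd}\frac{2q^k\cos2k\varphi_i}{k(1+q^{2k})}.$$
One of the two Vandermonde factors of the CUE is replaced by its elliptic analogue.

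## III. PANDEY–MEHTA HAMILTONIAN AND THE LOGARITHMIC TIME

### A. Symmetry breaking in the Brownian motion

Write $S(t)=S(0)V(t)$. The law of $V(t)$ is invariant under conjugation, so $S(t)$ is isotropic. Itô's formula gives
$$dD=4M(M-1-D)\,dt+d\mathcal M,$$
where $\mathcal M$ is a martingale whose quadratic variation grows at a rate at most $CD$. Hence $\langle D\rangle_t=(M-1)(1-q)$, which is within $\sigma$ of $\bar D$.

The fluctuation of $D$ is $\int_0^te^{-4M(t-s)}d\mathcal M_s$. Let $z$ be the supremum of its $L^p$ norm up to time $t$. The Burkholder–Davis–Gundy inequality gives $z^2\le C_p(\bar D+z)/M$, so $z\le C_p\sigma$.

If $\bar D\ge M/2$, the second bound in (2.2) follows from $\tilde D\le8M$. Otherwise $M^2t\le C\bar D$. Put $I_n={\rm tr}(2-V-V^\dagger)^n$. From $\Omega=S(0)(V-1)-(V-1)^TS(0)$ we get $\tilde D\le8I_2$. By Itô's formula, the drifts of $I_1$ and $I_2$ are at most $4M^2$ and $24MI_1$. Both quadratic variations grow at a rate at most $CI_1$. Therefore
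$$\|I_1\|_p\le C_pM^2t,\qquad \|I_2\|_p\le C_p(M^3t^2+Mt).$$
This proves (2.2) for the Brownian motion.

### B. Closing channels and the Lorentzian line shape

Closing the last channel of $S\in U(m)$ with a hard wall produces the unitary matrix
$$S'_{ab}=S_{ab}-\frac{S_{am}S_{mb}}{1+S_{mm}},\qquad a,b<m.$$
This operation preserves isotropy. It also nearly conserves $1/D-1/m$, which is the origin of the Lorentzian in (1.3).

**Proposition 4.** *Let $F\in U(\mathcal N)$ be isotropic, with nonrandom invariants $0<D^0\le\mathcal N$ and $\tilde D^0$. Define $\bar D_m$ by*
$$1/\bar D_m-1/m=1/D^0-1/\mathcal N. \tag{3.1}$$
*After closing $\mathcal N-M$ channels, (2.2) holds with $\bar D=\bar D_M$ and absolute constants $C_p$, provided $\tilde D^0$ is added to the right side of the second bound.*

*Proof.* Consider one step, with $S=URU^T\in U(m)$, $R$ fixed and $U$ Haar distributed. We may assume $M$ large depending on $p$. Let $e$ be the last basis vector, and put $f=S^\dagger e$, $s=S_{mm}$ and $\alpha=1/(1+s)$.

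Let $\mathcal E$ be the $m\times(m-1)$ matrix formed by the identity and the last row $(-\alpha S_{mb})_{b<m}$. Direct calculation gives
$$\Omega'=\mathcal E^T\Omega\,\mathcal E,\qquad \mathcal E\mathcal E^\dagger=1+\Theta,\qquad \Theta=-\alpha ef^\dagger-\alpha^*fe^\dagger .$$
It follows that
$${\rm tr}(\Omega'^\dagger\Omega')^n={\rm tr}\big[\Omega^\dagger(1+\Theta^*)\Omega(1+\Theta)\big]^n. \tag{3.2}$$
For $n=1$, antisymmetry of $\Omega$ reduces this to
$$D'=D-2\,{\rm Re}\big[\alpha(S\Omega^\dagger\Omega)_{mm}\big]-|\alpha|^2|\zeta|^2,\qquad \zeta=e^T\Omega f=1-(S^*S)_{mm}. \tag{3.3}$$

All these matrix elements are quadratic forms in the uniformly distributed unit vector $z=U^Te$ and its conjugate. Such a form, with matrix $\mathsf A$, has $L^p$ norm at most $C_p\|\mathsf A\|_{\rm tr}/m$. Its fluctuation has $L^p$ norm at most $C_p\|\mathsf A\|_{\rm HS}/m$.

By Takagi's factorization, $s=z^TRz$ has the law of $\sum_j\sigma_jz_j^2$ with $0\le\sigma_j\le1$. The moments of $|s|^2$ increase with each $\sigma_j$. When all $\sigma_j=1$, $|s|^2$ has the law ${\rm Beta}(1,(m-1)/2)$. Hence $(1-|s|^2)^{-1}$ has bounded $L^p$ norm, and $\|s\|_p$ and $\|\alpha-1\|_p$ are $O(m^{-1/2})$. Also $\zeta=z^\dagger(1-R^*R)z$, so
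$$\|\zeta-D/m\|_p\le C_p\sqrt D/m,\qquad \langle|\zeta|^2\rangle=\frac{D^2+2D}{m(m+1)}.$$

Now average over the overall phase of $z$. The middle term of (3.3) averages to zero, and $|\alpha|^2$ averages to $(1-|s|^2)^{-1}$. Using $D\le2m$, we obtain
$$D'=D-D^2/m^2+O(D/m^2)+\xi,\qquad \langle\xi\rangle=0,\quad \|\xi\|_p\le C_p\sqrt D/m, \tag{3.4}$$
where the $O$ term depends only on $R$.

For $n=2$, the terms of (3.2) linear in $\Theta$ or $\Theta^*$ are multiples of ${\rm Re}[\alpha(S(\Omega^\dagger\Omega)^2)_{mm}]$. They have mean zero and obey the same bound as $\xi$. Each higher term contains at least two bounded matrix elements between $e$, $f$ or their conjugates. An element with one factor $\Omega$ or $\Omega^\dagger$ is $0$, $\pm\zeta$ or $\pm\zeta^*$. An element with more factors is a quadratic form with $\|\mathsf A\|_{\rm tr}\le CD$. Thus
$$\tilde D'=\tilde D+\tilde\xi+\tilde r,\qquad \langle\tilde\xi\rangle=0,\quad \|\tilde\xi\|_p\le C_p\frac{\sqrt D}m,\quad \|\tilde r\|_p\le C_p\frac{D^2+D}{m^2}. \tag{3.5}$$

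We iterate, applying a fresh Haar rotation at each step. This does not change the final law. The deterministic sequence $\bar D_m$ satisfies (3.4) with $\xi=0$. So $Z_m=D_m-\bar D_m$ obeys
$$Z_{m-1}=\Big(1-\frac{D_m+\bar D_m}{m^2}\Big)Z_m+O\Big(\frac{D_m+\bar D_m}{m^2}\Big)+\xi_m .$$
For $p\ge2$ and $\langle\xi\mid Y\rangle=0$, one has $\|Y+\xi\|_p^2\le\|Y\|_p^2+(p-1)\|\xi\|_p^2$ [22]. With $\gamma_m=\bar D_m/m^2$ and $0\le D_m\le\bar D_m+|Z_m|$, this gives
$$\|Z_{m-1}\|_p^2\le(1+Cm^{-2})\big[(1-\gamma_m)\|Z_m\|_p^2+C(\gamma_m+m^{-2})\big].$$
Since $Z_{\mathcal N}=0$,
$$\|Z_M\|_p^2\le C\min\Big(1,\sum_{m>M}\gamma_m\Big)+C/M .$$
If $\bar D_M\ge M/2$, this and $\tilde D\le8M$ prove the claim. Otherwise (3.1) gives $\bar D_m\le2\bar D_M$ for all $m\ge M$. Then $\|Z_M\|_p\le C\sigma$ and $\|D_m\|_{2p}\le C(1+\bar D_M)$. Summing (3.5), with the same martingale inequality, gives the bound on $\tilde D$. ∎

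### C. The Hamiltonian model as a limit of closed ensembles

Put $\mathcal C(K)=(1+iK)(1-iK)^{-1}$. Closing channels of $\mathcal C(K)$ amounts to deleting the corresponding rows and columns of $K$. After diagonalizing $H_{\rm GOE}$, the matrix (1.1) has the law of $\mathcal C(K)$ with
$$K=(\mathcal N/\pi)\,\hat W^T(E+i\lambda A)^{-1}\hat W. \tag{3.6}$$
Here $E$ is the diagonal matrix of GOE levels, and $\hat W$ is an independent Haar distributed real $\mathcal N\times M$ isometry.

We compare this with the exactly isotropic matrix
$$F=V\,\mathcal C(Y)\,V^T,\qquad Y=-i\pi\lambda A/\mathcal N,$$
where $V$ is Haar distributed on $U(\mathcal N)$. In probability, $\|Y\|=O(\mathcal N^{-1/2})$ and $\|Y\|_{\rm HS}^2\to\pi^2\lambda^2$. Since $\mathcal C(Y)-\mathcal C(Y)^T=4iY(1+Y^2)^{-1}$, the invariants of $F$ satisfy
$$D^0\to8\pi^2\lambda^2,\qquad \tilde D^0\to0. \tag{3.7}$$

We may write $V=O_1e^{i\vartheta/2}O_2$. Here $O_1,O_2$ are Haar orthogonal, the diagonal matrix $\vartheta$ contains COE eigenphases in $(0,2\pi)$, and the three are independent. The matrix $O_2$ can be absorbed into $A$. Put
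$$\mathsf c=\cos\tfrac\vartheta2,\qquad \mathsf s=\sin\tfrac\vartheta2,\qquad \mathsf r=\frac{\mathsf c}{1+\mathsf s},\qquad G=\big(\cot\tfrac\vartheta2-Y\big)^{-1}.$$
Then $F=\mathcal C(O_1\mathcal KO_1^T)$, where
$$\mathcal K=(\mathsf s+\mathsf cY)(\mathsf c-\mathsf sY)^{-1}=(1+\mathsf rY)\,G\,(1+Y\mathsf r)+\mathsf rY\mathsf r .$$
The second form follows from $G(1+Y\mathsf r)=G\mathsf s^{-1}-\mathsf r$.

The COE is invariant under multiplication by a phase. Extend this phase analytically into the unit disk. The mean value property gives
$$\Big\langle{\rm tr}\big(\cot\tfrac\vartheta2-Y-z\big)^{-1}\Big\rangle=\big\langle{\rm tr}(-i-Y-z)^{-1}\big\rangle,\qquad {\rm Im}\,z>0. \tag{3.8}$$
The mean eigenvalue density of $G^{-1}$ is therefore at most $\mathcal N/\pi$, and $\|G\|_{\rm tr}=O(\mathcal N\ln\mathcal N)$ in probability. Since $\|\mathsf r\|\le1$, we get $\|\mathcal K-G\|_{\rm tr}=o(\mathcal N)$. Consequently $\hat W^T(\mathcal K-G)\hat W\to0$ in probability.

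Up to this vanishing error, closing $F$ down to $M$ channels gives (3.6) with $E=(\mathcal N/\pi)\cot(\vartheta/2)$. Appendix C proves that (3.6) converges in law, with the same limit for both choices of $E$. The limit of (1.1) therefore exists and is isotropic.

For $\lambda>0$, Eqs. (3.1) and (3.7) give
$$\frac1{\bar D}=\frac1M+\frac1{8\pi^2\lambda^2},$$
which is $\bar D=M(1-q)$ with $q$ as in (1.3). The functions $D$ and $\tilde D$ are bounded and continuous on $U(M)$, so Proposition 4 passes to the limit and gives (2.2). For $\lambda=0$, both invariants vanish. This completes the proof of Theorem 1.

## IV. RANGE OF VALIDITY OF THE BROWNIAN MOTION DESCRIPTION

The success of the Brownian motion ensemble does not require a scalar time delay matrix. For many channels, an isotropic ensemble satisfying (2.2) influences the transmission eigenvalues only through ${\rm tr}\,SS^*$. The rescaled time (1.3) matches this one number. All dependence on the flux then enters through the weak localization line shape $q$.

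The same reasoning covers other models. Suppose, for example, that an isotropic matrix of size $\mathcal N$ with $D^0=\mathcal N(1-q_0)$, $0<q_0<1$, is closed down to $M$ channels. Proposition 4 and Theorem 2(a) give the Brownian motion distribution with
$$M(q^{-1}-1)=\mathcal N(q_0^{-1}-1),$$
up to $O(1/N)$ in total variation, as long as $q$ stays away from 1.

The results have four limits.

- They concern the $T_i$ and not the whole $S$-matrix. At fixed $u$, the law of $S$ is singular with respect to that of (1.2) for every $t>0$, yet Theorem 2(a) applies.
- They are asymptotic in $N$ and assume equal ideal leads. No exact identity at finite $N$ is claimed.
- For $\lambda^2\ll M$ we have proved agreement of smeared correlation functions. Whether the distance in total variation also tends to zero there is left open.
- They concern one value of the flux. Correlations between different fluxes are not reproduced by a rescaling of time [1,6].

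## APPENDIX A: PROOF OF THE SMALL BALL ESTIMATE

We prove (2.8), assuming $|{\rm tr}\,Q|\le(1-\delta/3)(2N+1)$. We use the following elementary fact. Let $\xi$ be uniform on the unit sphere of a real space of dimension between $N+2$ and $2N+1$. Its projection onto an $N$-dimensional subspace lies in a given ball of radius $s$ with probability at most $(Cs)^N$. This follows by multiplying the maximum of the projected density by the volume of the ball.

**Step 1: $Z=(1-P)QP$ has many singular values that are not small.** The real matrix $\mathcal J=i(P-P^*)$ is a uniformly distributed orthogonal complex structure on $o_{2N+1}^\perp$. Let $r=\lfloor c_1N\rfloor$, with $c_1$ small depending on $\delta$. We reveal $o_{2N+1}$ and then reveal $\mathcal J$ in $16r$ stages.

Before each stage, $\mathcal J$ is known on an invariant subspace $\mathcal V\ni o_{2N+1}$ of dimension at most $64r+1$. Conditionally, it is a uniform complex structure on $\mathcal V^\perp$.

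Choose a real unit vector $y$ with $y,Qy\perp\mathcal V$ and $|y^TQy|\le1-\delta/6$. This is possible for small $c_1$. Indeed, the orthogonality conditions define a subspace of codimension at most $128r+2$. The mean of $y^TQy$ over its unit sphere obeys the required bound, and this mean is attained. Write $Qy=ay+a'y'$ with $y'\perp y$ a unit vector and $a'\ge c$.

Reveal $\mathcal Jy$, which is uniform on the unit sphere of $(\mathcal V+\mathbb Ry)^\perp$. Decompose $y'=\gamma\,\mathcal Jy+\sqrt{1-\gamma^2}\,y''$ with $y''\perp\mathcal Jy$. Then reveal $\xi=\mathcal Jy''$, which is uniform on the unit sphere orthogonal to $\mathcal V,y,\mathcal Jy,y''$. We have
$$[Q,\mathcal J]\,y=(\text{a vector known before }\xi)-a'\sqrt{1-\gamma^2}\;\xi .$$
Add $y,\mathcal Jy,y'',\xi$ to $\mathcal V$ and proceed to the next stage.

Let $d_i$ be the distance of $[Q,\mathcal J]y$ at stage $i$ from the span of the corresponding earlier vectors. Apply the elementary fact first to the event $1-\gamma^2\le s$, and then to $\xi$. Conditionally on the past, ${\rm Prob}(d_i\le s)\le(Cs)^{N/2}$. Except with probability $(Cs)^{cN^2}$, at least $8r$ of the $d_i$ therefore exceed $s$.

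The vectors $y$ are orthonormal. So on this event, the product of the $8r$ largest singular values of $[Q,\mathcal J]$ is at least $s^{8r}$. None exceeds 2, and hence the $(4r+1)$-th is at least $s^2/2$.

The commutator is a sum of four matrices, each with the singular values of $Z$. Up to phases they are $(1-P)QP$, $PQ(1-P)$ and their complex conjugates. By Ky Fan's inequality, $Z$ has at least $r+1$ singular values not smaller than $s^2/8$.

**Step 2: the frame sees these singular values.** Given $\mathcal J$, the $e_j$ form a Haar unitary frame of the range of $P$. On the event of Step 1 there is a projection $\Pi$ of rank $r$ in this space such that
$$Y_l\ge\frac{s^4}{64}\sum_{j\le l}\|\Pi e_j\|^2 .$$
Let $l'=\min(l,\lfloor r/2\rfloor)\ge cl$. For $j\le l'$, the space orthogonal to $e_1,\dots,e_{j-1}$ meets the range of $\Pi$ in dimension at least $r/2$. The beta distribution of projected lengths then gives
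$${\rm Prob}\big(\|\Pi e_j\|^2\le v\mid e_1,\dots,e_{j-1}\big)\le2^Nv^{r/2}.$$
If $Y_l\le\epsilon l$, at least half of the first $l'$ vectors satisfy $\|\Pi e_j\|^2\le C\epsilon/s^4$. This has probability at most $(C\epsilon/s^4)^{cNl}$. The choice $s=\epsilon^{1/8}$ proves (2.8).

## APPENDIX B: COUNTING FUNCTION IN THE BROWNIAN MOTION ENSEMBLE

Let $n(\varphi)$ be the number of angles below $\varphi$. We show that, for every $\epsilon>0$ and uniformly in $t$,
$$\sup_\varphi|n(\varphi)-2N\varphi/\pi|\le CN^\epsilon \tag{B1}$$
with overwhelming probability. Integration by parts and (1.4) then give $|X|\le CN^\epsilon$ on this event. This is the moment bound used in Section II C.

For the COE and the CUE we use the Prüfer representation of the Jacobi ensembles [23]. It states that $n(\varphi)$ has the law of $\psi_{2N-1}/2\pi+O(1)$, where
$$\psi_0=2\varphi,\qquad \psi_{j+1}=\psi_j+2\varphi-2\,{\rm Im}\ln(1-\alpha_je^{i\psi_j}).$$
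The $\alpha_j$ are independent beta variables on $(-1,1)$. Up to reversal of their numbering, both parameters of $\alpha_j$ are $\beta j/4+O(1)$. The last term thus has conditional mean $O((j+1)^{-1})$ and $L^p$ norm $O((j+1)^{-1/2})$. Burkholder's inequality gives $\|n(\varphi)-2N\varphi/\pi\|_p\le C_p\ln N$. A union bound over a grid of mesh $1/N$ proves (B1) for these two ensembles.

For the Brownian motion, the Fokker–Planck equation of [1,2] corresponds to
$$d\varphi_i=\sqrt2\,dw_i+\Big[2\cot2\varphi_i+\sum_{j\ne i}\frac{2\sin2\varphi_i}{T_i-T_j}\Big]dt,$$
with independent standard Brownian motions $w_i$. The ordered angles neither collide nor reach the endpoints, since the corresponding subsets of $U(M)$ have codimension at least two.

Let $\varphi'$ be a stationary solution, with CUE initial data, and put $L=\lceil N^\epsilon\rceil$. Drive $\varphi_i$ and $\varphi'_{i+L}$ by the same noise. Initially, with overwhelming probability, $\varphi_i<\varphi'_{i+L}$ for all $i\le N-L$.

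This order persists. The differences $\varphi'_{i+L}-\varphi_i$ are differentiable in time. At a first contact $T_i=T'_{i+L}=T$, each matched pair satisfies $1/(T-T'_{j+L})\ge1/(T-T_j)$. The unmatched primed particles push $\varphi'_{i+L}$ upward, and the unmatched unprimed particles push $\varphi_i$ downward. The difference would thus have a strictly positive derivative at its first zero, which is impossible.

Hence $n(\varphi)\ge n'(\varphi)-L$ at time $t$. Exchanging the roles of the two processes gives the opposite bound, and (B1) follows.

## APPENDIX C: INDEPENDENCE OF THE GLOBAL LEVEL DENSITY

Here $M$ and $\lambda$ are fixed. Let $w$ be a standard real Gaussian $\mathcal N\times M$ matrix, and put
$$G(z)=(E+i\lambda A-z)^{-1},\qquad K(z)=w^TG(z)w .$$
We may take $\hat W=w(w^Tw)^{-1/2}$. It therefore suffices to show that $K(0)$ has the same limit law for both choices of $E$ in Section III C.

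Both level sequences converge in law to the ${\rm Sine}_1$ process of unit density. Let $n_\pm(y)$ count the levels between $0$ and $\pm y$. Theorems 1 and 7 of [24] bound by $C\ln(2+y)$ the mean square deviation of these counts from their circular or semicircle values. These values are the same for both signs and have slope at most one in $y$. Chebyshev's inequality at the points $y=j^2$ gives
$$n_+(y)+n_-(y)\le C(1+y),\qquad |n_+(y)-n_-(y)|\le C(1+y)^{3/4} \tag{C1}$$
for all $y$, with a random constant that is tight in $\mathcal N$.

By Skorokhod's representation along subsequences, we may treat the levels in Steps 1 and 2 as deterministic, locally convergent, and subject to (C1) with a fixed constant.

**Step 1: distant levels.** Call $j$ *near* if $|E_j|\le L$, and *far* otherwise. Let $\Pi_n,\Pi_f$ be the corresponding projections. Give $A_{jk}$ the variance $v_{jk}=1$ if both indices are near, and $v_{jk}=v\in[0,1]$ otherwise. Put $s_a={\rm tr}\,\Pi_aG$ for $a=n,f$, and $s=s_n+s_f$.

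Let $\eta\ge1$ and $|\omega-i\eta|\le\eta/2$. By (C1) and partial summation, $|{\rm tr}\,\Pi_a(E-\omega)^{-1}|$ and $\|\Pi_a(E-\omega)^{-1}\|_{\rm HS}$ are bounded by a constant $C_0$ independent of $\eta,L,\mathcal N$. For $a=f$ and fixed $\eta$, both tend to zero as $L\to\infty$, uniformly in $\mathcal N$.

Take $|z-i\eta|\le\eta/4$. Let $\Sigma$ be diagonal with entries $\sum_kv_{jk}G_{kk}$. It is constant on each of the two blocks. Gaussian integration by parts gives
$$\big(E-z-\lambda^2\langle\Sigma\rangle\big)\langle G\rangle=1+\lambda^2\big\langle(\Sigma-\langle\Sigma\rangle)G-G'G\big\rangle,\qquad G'_{jk}=v_{jk}G_{kj}.$$
We have $\|\Pi_aG\|_{\rm HS}^2=\|G\Pi_a\|_{\rm HS}^2={\rm Im}\,s_a/{\rm Im}\,z$. The Gaussian Poincaré inequality gives ${\rm Var}\,s_a\le C\lambda^2|\langle s_a\rangle|/\eta^3$. With $G_0=(E-z-\lambda^2\langle\Sigma\rangle)^{-1}$ and $\mathsf m=|\langle s_n\rangle|+|\langle s_f\rangle|$, it follows that
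$$|\langle s_a\rangle-{\rm tr}\,\Pi_aG_0|\le C_\lambda\|\Pi_aG_0\|_{\rm HS}\;\mathsf m/\eta. \tag{C2}$$

Fix $\eta$ large. If $\mathsf m\le2C_0+2$, the entries of $z+\lambda^2\langle\Sigma\rangle$ lie within $\eta/2$ of $i\eta$. Then (C2) improves the bound to $\mathsf m\le2C_0+1$. At zero coupling $\mathsf m\le2C_0$, so by continuity in the coupling the improved bound holds at $\lambda$. Using (C2) once more, we conclude that
$$\langle|s|^2\rangle\le C,\qquad \langle|s_f|^2\rangle\to0\quad(L\to\infty), \tag{C3}$$
uniformly in $\mathcal N$ and $v$.

**Step 2: removing their coupling.** Let $\Phi$ be a bounded function, with bounded first and second derivatives, of finitely many values $K(z)$ in the disk $|z-i\eta|\le\eta/4$. Then
$$\frac d{dv}\langle\Phi\rangle=\frac12{\sum}'\big\langle\partial^2\Phi/\partial A_{jk}^2\big\rangle,$$
where the sum runs over pairs $j<k$ that are not both near.

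Let $I^{jk}=\partial A/\partial A_{jk}$, $\psi=Gw$ and $\tilde\psi=G^Tw$. The first two derivatives of $K$ are $-i\lambda\tilde\psi^TI^{jk}\psi$ and $-2\lambda^2\tilde\psi^TI^{jk}GI^{jk}\psi$. Moreover,
$${\sum}'I^{jk}GI^{jk}=G^T-\Pi_nG^T\Pi_n-s_f\Pi_n-s\,\Pi_f .$$
Averaged over $w$, the fourth powers of $\|\psi\|_{\rm HS}$ and $\|\Pi_f\psi\|_{\rm HS}$ are at most $C|s|^2$ and $C|s_f|^2$. The same holds for $\tilde\psi$. Every term of the derivative contains $s_f$, $\Pi_f\psi$ or $\Pi_f\tilde\psi$. Hence
$$\Big|\frac d{dv}\langle\Phi\rangle\Big|\le C\sum_z\Big\langle|s|\,|s_f|+(1+|s|)^{3/2}|s_f|^{1/2}\Big\rangle .$$
By (C3) and Hölder's inequality, this tends to zero as $L\to\infty$.

At $v=0$, the far contribution to $K$ has second moment at most $C(|s_f|^2+|s_f|)$. The near contribution is finite dimensional. It converges as $\mathcal N\to\infty$ whenever $\pm L$ are not limiting levels. Thus $\langle\Phi\rangle$ at $v=1$ converges to a value that depends only on the limiting levels.

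The functions $K(z)$ are analytic with nonnegative imaginary part, and $K(i\eta)$ is tight. They therefore form a tight family on the upper half plane, and any limit is determined by its values on the disk. So $K(i\epsilon)$ has the same limit law for both choices of $E$, for every $\epsilon>0$. By (C3), ${\rm Im}\,{\rm tr}\,G(i)$ is also tight.

**Step 3: the real axis.** Let $\mathcal E_j$ be the eigenvalues of $E+i\lambda A$. The average over $w$ of $\|K(i\epsilon)-K(0)\|$ is at most
$$M\epsilon\sum_j\mathcal E_j^{-2}\le M\epsilon\,\big(1+\max_j\mathcal E_j^{-2}\big)\,{\rm Im}\,{\rm tr}\,G(i).$$
It remains to show that $\max_j\mathcal E_j^{-2}$ is tight. For the circular choice of $E$, this follows from the density bound implied by (3.8).

For the GOE, the scalar part ${\rm tr}\,H/\mathcal N$ is Gaussian with variance $2/\pi^2$, independent of the traceless part. Hence both this scalar and the number of eigenvalues of the traceless part in any bounded interval are tight. Conditionally on the traceless part, each such eigenvalue is shifted into $[-\epsilon',\epsilon']$ with probability $O(\epsilon')$. This gives the required tightness.

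Letting $\epsilon\to0$ proves that $K(0)$ converges in law to the same limit in both models.
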